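\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\w}{\mathbf{w}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\Pm}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\nm}[1]{\Vert #1\Vert}

\begin{document}

\title{A Short Proof and a Correction of a Performance Bound for
Decentralized Federated Learning Over Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized federated learning (DFL) over wireless links must tolerate lost
packets. The main theorem of Yan and Li (arXiv:2308.06496, Theorem 1) bounds the
expected optimality gap in this setting. We show that the theorem is false as
stated, so no proof of it can avoid an extra hypothesis. We then prove the same
inequality, with every constant unchanged, under either of two hypotheses. The
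first is that the norm of the initial parameter is at least an explicit
threshold. The second is that the losses are $L$-smooth and the learning rates
of all local steps sum to at most $1/(2L)$. Neither threshold can be improved by
a constant factor. The main proof is a scalar recursion for the norm of the
parameters, and it uses no moment calculation for matrix products and no outside
convergence theorem. For error-free links it gives the exact worst case. The
bound for analog transmission follows in the same way.
\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{dge} devices can train a model without a server by alternating
gradient steps on their own data with averaging among neighbors. This scheme is
known as decentralized federated learning (DFL). In a wireless network, some of
the exchanged parameters are lost or distorted, and one would like to know how
this affects the final loss.

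The analysis of such schemes comes from distributed optimization \cite{nedic}.
For smooth losses and perfect links, Lian \emph{et al.} \cite{lian} obtained a
rate for the gradient at the network average. Ye \emph{et al.} \cite{ye}
extended it to unreliable links, and Liu \emph{et al.} \cite{liu} allowed several
local steps and several communication steps per round. Yan and Li \cite{yan}
combined these two features. Their main result, restated in \eqref{YL} below,
bounds the optimality gap for losses that are only assumed to be Lipschitz. Later
work treats energy and latency budgets \cite{yan2}, energy harvesting
\cite{zhang}, and the bias caused by discarded packets for smooth, strongly
convex losses \cite{li}. We know of no other proof of \eqref{YL}, and of no
earlier correction.

The argument in \cite[Appendix A]{yan} expands the final parameter into products
of random mixing matrices and estimates these products entry by entry. It also
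takes two steps that are not justified. First, it lowers every learning rate to
the last one through an entrywise inequality, although gradients can have either
sign. Second, it imports a gradient rate from \cite{lian,ye}. That rate concerns
the network average, has problem-dependent constants, and requires smoothness
and a different learning rate.

Our starting point is that \eqref{YL} only requires control of the \emph{size}
of the parameters, which communication cannot increase. This leads to three
contributions.
\begin{itemize}
\item We prove \eqref{YL} in a few lines, for all learning-rate scales and
network parameters, when the initial parameter has norm at least an explicit
number $K$ (Theorem 1). For smaller initial parameters, the same theorem gives
a corrected bound.
\item For smooth losses and a small learning rate, we prove \eqref{YL} for every
initial parameter, even with its local training term deleted (Theorem 2). Both
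results extend to analog transmission (Theorem 3).
\item We disprove the unrestricted statement and show that the constants in both
hypotheses are sharp (Theorem 4, Corollary 1 and Proposition 1). For error-free
links, Theorem 1 yields \eqref{YL} for exactly those parameter values at which
the assumptions of \cite{yan} imply it.
\end{itemize}

The tools are classical. Accumulating bounded gradients along a consensus
iteration is standard \cite{nedic}. Lemma 1 is the Cauchy--Schwarz argument
behind Schur's test, and we also use Chebyshev's sum inequality \cite{hlp} and
the quadratic upper bound for smooth functions \cite{nesterov}. The
counterexamples borrow the resisting-oracle idea \cite{nesterov} and the use of
Huber functions as worst cases \cite{drori}. Everything we need from these
sources is proved below.

Section II fixes the model. Sections III and IV treat digital and analog
transmission, Section V gives the counterexamples, and Section VI concludes. The
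proofs are in the appendices.

\section{System Model and Preliminaries}
We use the model of the arXiv version of \cite{yan}. Device
$i\in\{1,\dots,N\}$ has a differentiable loss $F_i:\mathbb{R}^m\to\mathbb{R}$
with a minimizer $\w_i^*$. For $\x=[\x_1,\dots,\x_N]\in\mathbb{R}^{m\times N}$,
put
\begin{equation}
F(\x)=\frac1N\sum_{i=1}^N F_i(\x_i),\qquad
\nabla F(\x)=[\nabla F_1(\x_1),\dots,\nabla F_N(\x_N)].
\end{equation}
With this convention, which is that of \cite{yan}, the Euclidean gradient of $F$
is $\nabla F/N$. Let $\w^*=[\w_1^*,\dots,\w_N^*]$, and let $\nm{\cdot}$ be the
Frobenius norm.

Training starts from a fixed matrix $\w_1$ and runs for $n\triangleq T-1\ge1$
update rounds. Round $t$ turns $\w_t$ into $\w_{t+1}$ by $\tau_1\ge1$ local steps
followed by $\tau_2\ge1$ communication steps.

\subsection{Local training model}
A local step in round $t$ is
\begin{equation}\label{local}
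\x\leftarrow\x-\gamma_t\nabla F(\x),
\end{equation}
where $\gamma_1\ge\dots\ge\gamma_n>0$. We write
$\Lambda\triangleq\tau_1\sum_{t=1}^n\gamma_t$ for the total learning rate. Two
schedules, with a parameter $\eta>0$, occur in \cite{yan}:
\begin{equation}
\text{(D)}\quad\gamma_t=\eta/t^2,\qquad\qquad
\text{(C)}\quad\gamma_t=\eta/n^2.
\end{equation}
The decreasing schedule (D) is the one stated there. It is written as
$\eta/(t-1)^2$ with initial value $\eta$, our round $t$ being numbered $t+1$. The
constant schedule (C) is the one substituted in the proof. The indexing of
\cite[eq.~(3)]{yan} can also be read as evaluating the gradient at the end of
each step. Our proofs and counterexamples apply to that reading too.

\subsection{Communication model}
An ideal communication step is $\x\leftarrow\x\Pm$, where
$\Pm=[p_{ki}]_{N\times N}$ is the mixing matrix. We set
$\Q\triangleq\Pm^{n\tau_2}$.

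\subsection{Preliminaries}
The following two assumptions are in force throughout.

\emph{Assumption 1: $|F(\x)-F(\y)|\le\rho\nm{\x-\y}$ for all $\x,\y$, where
$\rho>0$.}

\emph{Assumption 2: $\Pm$ is nonnegative, and each of its rows and columns sums
to one.}

The only other assumption in \cite{yan} is that $\nabla F$ is bounded. This is
automatic, because Assumption 1 bounds the Euclidean gradient by $\rho$, that is,
\begin{equation}\label{grad}
\nm{\nabla F(\x)}\le N\rho .
\end{equation}

\section{Performance Analysis on Digital Transmission}
\subsection{Digital transmission mechanism}
Erroneous packets are discarded, so a communication step becomes
\begin{equation}
\x\leftarrow\x\hat{\Pm},\qquad \hat{\Pm}=[p_{ki}I_{ki}]_{N\times N}.
\end{equation}
Each $I_{ki}\in\{0,1\}$ has mean $p\in(0,1]$. The indicators of a step are
independent of the past, but they may depend on one another. Define
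\begin{equation}
S\triangleq\sqrt{(\nm{\Q}^2-N)p^2+Np},\qquad
r_T\triangleq\frac1{\sqrt{Nn}}+\frac Nn .
\end{equation}
The inequality asserted in \cite[Theorem 1]{yan} is
\begin{equation}\label{YL}
\E[F(\w_T)-F(\w^*)]\le
\underbrace{\rho\nm{\w_1}S}_{A_1(p)}
+\underbrace{\rho\eta\tau_1A_1(p)\,r_T}_{A_2(p,T)}+\rho\nm{\w^*}.
\end{equation}

\subsection{Performance Analysis}
Let
\begin{equation}\label{K}
q\triangleq p^{\tau_2/2},\qquad
K\triangleq\frac1\eta\Big(\sum_{t=1}^n\gamma_t\Big)\Big(\sum_{s=0}^{n-1}q^s\Big).
\end{equation}

\emph{Theorem 1: For every $\w_1$,}
\begin{equation}\label{main}
\E[F(\w_T)-F(\w^*)]\le
\rho q^n\nm{\w_1}+\rho^2\eta\tau_1\,qK\,\frac Nn+\rho\nm{\w^*}.
\end{equation}
\emph{In particular, \eqref{YL} holds whenever $\nm{\w_1}\ge K$.}

\emph{Proof: Given in Appendix A.}\hfill$\qedsymbol$

Summing the series in \eqref{K} gives
\begin{equation}
K\le\frac{\pi^2}{6}\min\Big\{n,\frac1{1-q}\Big\}\ \text{ under (D)},\qquad
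K\le1\ \text{ under (C)},
\end{equation}
where $1/0=\infty$. Thus the threshold is bounded independently of $T$, except
under (D) with $p=1$. For example, take (D) with $p=0.8$ and $\tau_2=10$. Then
$\nm{\w_1}\ge2.5$ gives \eqref{YL} for all $T$, $N$, $\Pm$, $\tau_1$, $\eta$ and
$\rho$.

A threshold is needed because $A_2$ is proportional to $\nm{\w_1}$, while the
distance covered by local training is not. For smooth losses, the threshold can
be traded for a restriction on the learning rate. Hypotheses of this kind also
underlie the results of \cite{lian,ye} that are invoked in \cite{yan}.

\emph{Theorem 2: Suppose that each $\nabla F_i$ is $L$-Lipschitz, with $L>0$,
and that $L\Lambda\le1/2$. Then, for every $\w_1$,}
\begin{equation}\label{smooth}
\E[F(\w_T)-F(\w^*)]\le\rho\sqrt p\,\nm{\w_1}+\rho\nm{\w^*}
\le A_1(p)+\rho\nm{\w^*}.
\end{equation}
\emph{In particular, \eqref{YL} holds.}

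\emph{Proof: Given in Appendix B.}\hfill$\qedsymbol$

Under either schedule, $\eta\le3/(\pi^2L\tau_1)$ ensures $L\Lambda\le1/2$ for
all $T$.

\emph{Remark 1:} The range of $p$ discussed in \cite{yan} is $(1/2,1]$. In this
range, $N\ge3$ gives $S^2\ge p^2+3p(1-p)=1+(2p-1)(1-p)\ge1$. Both proofs can then
be run with only the deterministic inequality $\nm{\x\hat\Pm}\le\nm{\x}$. They
give \eqref{YL} without the expectation, for every pattern of packet losses,
provided $K$ is computed with $q=1$. This covers the variant in which a device
never loses its own parameter.

\emph{Remark 2:} None of these bounds shows convergence to $\w^*$. Each contains
the term $\rho\nm{\w^*}$, which already bounds the gap of the zero model. In
fact, for $p<1$ and either schedule, \eqref{unroll} and \eqref{cheb} below show
that $\E\nm{\w_T}\to0$ as $T\to\infty$.

\section{Performance Analysis on Analog Transmission}
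\subsection{Analog transmission mechanism}
After channel inversion, a communication step is
$\x\leftarrow(\x+\mathbf{z})\Pm$. At each step, $\mathbf{z}$ is a fresh
$m\times N$ matrix of independent $\mathcal{N}(0,\kappa^2\sigma^2)$ entries,
where $\sigma^2$ is the noise variance. As in the statement of
\cite[Theorem 3]{yan}, the inversion factor $\kappa>0$ is a constant.

\subsection{Performance Analysis}
\emph{Theorem 3: Suppose that $\nm{\w_1}\ge K$, with $K$ computed at $p=1$, or
that the hypotheses of Theorem 2 hold. Then}
\begin{equation}\label{analog}
\E[F(\w_T)-F(\w^*)]\le A_1(1)+A_2(1,T)
+n\rho\kappa\sigma\sqrt{\tau_2mN}+\rho\nm{\w^*}.
\end{equation}

\emph{Proof: Given in Appendix C.}\hfill$\qedsymbol$

This is the inequality of \cite[Theorem 3]{yan}. At $\sigma=0$ it reduces to
\eqref{YL} with $p=1$, so the next section shows that it also needs an extra
hypothesis.

\section{Worst-Case Results}
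\subsection{System Setup}
Fix any $N$, $\Pm$, $T$, $\tau_1$, $\tau_2$, $\rho$, $\eta$ and learning rates.
An \emph{instance} is a choice of a dimension $m$, an initial parameter, and
losses that satisfy Assumption 1. All instances built below have $m=1$, Lipschitz
gradients and unique minimizers.

\subsection{Results and Discussions}
\emph{Theorem 4: For all $a\ge0$, $b>0$ and $\epsilon>0$, there is an instance
with $\nm{\w_1}=a$ and $\nm{\w^*}=b$ such that, if no packet is lost,}
\begin{equation}\label{lower}
F(\w_T)-F(\w^*)\ge\rho(a+N\rho\Lambda+b)-\epsilon .
\end{equation}

\emph{Proof: Given in Appendix D.}\hfill$\qedsymbol$

\emph{Corollary 1: (i) Suppose that the probability $\theta$ of losing no packet
is positive, as it is when $p=1$ or the indicators are independent. Then
\eqref{YL} fails on some instance with $\nm{\w_1}=a$, for every sufficiently
small $a\ge0$.}

\emph{(ii) Let $p=1$. The right side of \eqref{main} is the supremum of the gap
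over all instances with $\nm{\w_1}=a$ and $\nm{\w^*}=b>0$. Hence \eqref{YL} holds
on all these instances if and only if}
\begin{equation}\label{iff}
\rho(a+N\rho\Lambda)\le A_1(1)+A_2(1,T).
\end{equation}

\emph{Proof:} The gap is never negative, so Theorem 4 with
$\epsilon=N\rho^2\Lambda/2$ gives an expected gap of at least
$\theta N\rho^2\Lambda/2$. The right side of \eqref{YL} tends to zero as
$a,b\to0$, which proves (i). For $p=1$ we have $K=n\Lambda/(\eta\tau_1)$, so the
right side of \eqref{main} equals $\rho(a+N\rho\Lambda+b)$. Now (ii) follows from
\eqref{lower}.\hfill$\qedsymbol$

\emph{1) The threshold in Theorem 1:} Let $p=1$ and let every entry of $\Pm$ be
$1/N$. Then $S=1$, and \eqref{iff} reads
\begin{equation}
a\ge\frac{K}{1+\sqrt{n/N^3}} .
\end{equation}
Letting $N$ grow shows that $K$ cannot be replaced by $cK$ for any constant
$c<1$. Under (D) we have $K\ge n$ here. So for any fixed $a$ and $N$, and every
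large $T$, some instance violates \eqref{YL}. For a fixed $p<1$, we do not claim
that $K$ is the smallest possible threshold.

\emph{2) Other readings of the statement:} Three natural changes do not rescue
the unrestricted theorem.
\begin{itemize}
\item One could require each $F_i$ to be $\rho$-Lipschitz. The instance of
Theorem 4 built with $\rho/\sqrt N$ in place of $\rho$ has this property, and the
proof of Corollary 1(i) still applies.
\item One could assume the imported gradient rate, namely that the average of
$\nm{\nabla F}^2$ along the run is at most $r_T$. By \eqref{grad}, this is
automatic for small $\rho$, and Corollary 1(i) holds for every $\rho$.
\item One could replace $A_2$ by $\rho\eta\tau_1Sr_T$, as the last display of
\cite[Appendix A]{yan} suggests. This version follows from \eqref{main} when
$\rho K\le1$. It fails for large $\rho$, because it is linear in $\rho$, whereas
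the expected gap can be at least $\theta N\rho^2\Lambda/2$.
\end{itemize}

\emph{3) The constant in Theorem 2:} Convexity does not rescue the theorem
either.

\emph{Proposition 1: Let $N=T=2$, $\tau_1=\tau_2=p=1$ and
$\Lambda=\gamma_1=\eta$. If $L\eta>1/2$, then \eqref{YL} fails for some mixing
matrix and some convex losses with $L$-Lipschitz gradients.}

\emph{Proof:} Let $h$ be the Huber function, equal to $Lx^2/2$ for $|x|\le1/L$
and to $|x|-1/(2L)$ otherwise. With $d=\eta+1/L$, take
\begin{equation*}
F_1(x)=h(x-d),\quad F_2(x)=h(x+d),\quad \w_1=[0,0],\quad
\Pm=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\end{equation*}
Here $\rho=1/\sqrt2$, $\w^*=[d,-d]$ and $A_1=A_2=0$, so the right side of
\eqref{YL} is $d$. The local step gives $[\eta,-\eta]$, and communication gives
$\w_2=[-\eta,\eta]$. The gap is $h(d+\eta)=d+\eta-1/(2L)>d$.\hfill$\qedsymbol$

For $L=\eta=1$, inequality \eqref{YL} would say that $5/2\le2$. By continuity,
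the failure persists for nearby doubly stochastic matrices with positive entries
and for small nonzero $\w_1$.

\section{Conclusions}
The main bound of Yan and Li does not hold under their assumptions alone. It
holds with its original constants if $\nm{\w_1}\ge K$, or if the losses are
$L$-smooth and $L\Lambda\le1/2$, and the same is true of their analog bound. With
no extra hypothesis, \eqref{main} is a valid replacement, and it is exact for
error-free links. We have not examined the separate claims of \cite{yan} on
convergence rates and resource allocation.

\appendices
\section{Proof of Theorem 1}
\emph{\textbf{Lemma 1}: For every fixed $\x$, we have
$\nm{\x\hat\Pm}\le\nm{\x}$ and $\E\nm{\x\hat\Pm}^2\le p\nm{\x}^2$. Moreover,
$S\ge\sqrt p\ge q$.}

\emph{Proof:} The columns of $\Pm$ sum to one, so Cauchy--Schwarz gives
\begin{equation}
\nm{\x\hat\Pm}^2=\sum_i\Big\Vert\sum_kp_{ki}I_{ki}\x_k\Big\Vert^2
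\le\sum_k\nm{\x_k}^2\sum_ip_{ki}I_{ki}.
\end{equation}
The rows of $\Pm$ sum to one, so the last inner sum is at most $1$ and has mean
$p$. Next, the $N^2$ entries of $\Q$ sum to $N$, so $\nm{\Q}\ge1$. Hence
$S^2=\nm{\Q}^2p^2+Np(1-p)\ge p^2+p(1-p)=p$.\hfill$\qedsymbol$

By \eqref{grad}, a local step in round $t$ adds at most $N\rho\gamma_t$ to the
norm. By Lemma 1, applied conditionally on the past, and Jensen's inequality, a
communication step multiplies the expected norm by at most $\sqrt p$. Therefore
$\E\nm{\w_{t+1}}\le q(\E\nm{\w_t}+N\rho\tau_1\gamma_t)$, and by induction
\begin{equation}\label{unroll}
\E\nm{\w_T}\le q^n\nm{\w_1}+N\rho\tau_1\sum_{t=1}^n\gamma_tq^{T-t}.
\end{equation}
Since $\gamma_t$ is nonincreasing and $q^{T-t}$ is nondecreasing in $t$, we have
$\sum_{s,t=1}^n(\gamma_s-\gamma_t)(q^{T-s}-q^{T-t})\le0$. Expanding gives
Chebyshev's sum inequality,
\begin{equation}\label{cheb}
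\sum_{t=1}^n\gamma_tq^{T-t}
\le\frac1n\Big(\sum_{t=1}^n\gamma_t\Big)\Big(\sum_{t=1}^nq^{T-t}\Big)
=\frac{\eta qK}{n}.
\end{equation}
Assumption 1 gives $F(\w_T)-F(\w^*)\le\rho\nm{\w_T}+\rho\nm{\w^*}$, and
\eqref{main} follows.

Finally, $q^n\le q\le S$ and $N/n\le r_T$. So the first term of \eqref{main} is
at most $A_1(p)$, and the second is at most $A_2(p,T)$ when
$K\le\nm{\w_1}$.\hfill$\qedsymbol$

\section{Proof of Theorem 2}
A smooth loss is flat near its minimizer, so the Lipschitz estimate has some
slack there. We show that this slack pays for all of the local training.

Put $a=\nm{\w_1}$ and $b=\nm{\w^*}$. In a given run, let $g$ be the largest norm
of a gradient used in a local step. By Lemma 1, every iterate, including the
intermediate ones, has norm at most $a+\Lambda g$. Since $\nabla F(\w^*)=0$,
smoothness gives
\begin{equation}\label{flat}
\nm{\nabla F(\x)}\le L\nm{\x-\w^*}.
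\end{equation}
Thus $g\le L(a+b+\Lambda g)\le L(a+b)+g/2$, so $g\le2L(a+b)$. Together with
\eqref{grad} and $\Lambda\le1/(2L)$, this yields the deterministic bound
\begin{equation}
\Lambda g\le c\triangleq\min\{a+b,\ N\rho/(2L)\}.
\end{equation}
Let $D=\sqrt p\,a+b$ and $\delta=\sqrt p\,c$, so that $\delta\le D$ and
$\delta\le N\rho/(2L)$. Applying Lemma 1 to the last communication step, and then
Minkowski's inequality, we get
\begin{equation}\label{rms}
\big(\E\nm{\w_T-\w^*}^2\big)^{1/2}\le\sqrt p\,(a+c)+b=D+\delta .
\end{equation}
If $D=0$, then $\w_T=\w^*$ almost surely and we are done. Otherwise, let
$\lambda=2\delta/(D+\delta)\in[0,1]$ and $\y=\w^*+\lambda(\w_T-\w^*)$.
Integrating the Euclidean gradient $\nabla F/N$ from $\w^*$ to $\y$ and using
\eqref{flat} gives $F(\y)-F(\w^*)\le\frac{L}{2N}\nm{\y-\w^*}^2$. Between $\y$ and
$\w_T$ we use Assumption 1. By \eqref{rms},
\begin{equation}
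\E[F(\w_T)-F(\w^*)]
\le\rho(1-\lambda)(D+\delta)+\frac{L}{2N}\lambda^2(D+\delta)^2
=\rho(D-\delta)+\frac{2L\delta^2}{N}\le\rho D .
\end{equation}
The second inequality in \eqref{smooth} follows from
$\sqrt p\le S$.\hfill$\qedsymbol$

\section{Proof of Theorem 3}
The communication steps of round $t$ send $\x$ to $\x\Pm^{\tau_2}+\mathbf{e}_t$,
where $\mathbf{e}_t=\sum_{j=1}^{\tau_2}\mathbf{z}_{t,j}\Pm^{\tau_2-j+1}$. The
summands are independent and centered, and $\Pm$ does not increase norms, by
Lemma 1 with $p=1$. Hence $\E\nm{\mathbf{e}_t}^2\le\tau_2mN\kappa^2\sigma^2$, and
$\nu\triangleq\sum_{t=1}^n\nm{\mathbf{e}_t}$ satisfies
\begin{equation}\label{nu}
\E\nu\le n\kappa\sigma\sqrt{\tau_2mN}.
\end{equation}

Fix the noise, and define $a$, $b$ and $g$ as in Appendix B. All iterates of
local training, and also $\w_T$, have norm at most $a+\nu+\Lambda g$. By
\eqref{grad}, the gap is then at most $\rho(a+\nu+b)+N\rho^2\Lambda$. If
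$a\ge K$, then $N\rho^2\Lambda=\rho^2\eta\tau_1KN/n\le A_2(1,T)$.

Under the hypotheses of Theorem 2, we instead repeat Appendix B for the fixed
noise, with $p=1$ and with $a+\nu$ in place of $a$. Here \eqref{rms} holds
without the expectation, directly from the bound on $\nm{\w_T}$. The gap is then
at most $\rho(a+\nu+b)$.

In both cases, \eqref{analog} follows from \eqref{nu} and
$\rho a\le A_1(1)$.\hfill$\qedsymbol$

\section{Proof of Theorem 4}
We build a loss that rises at the largest allowed slope, except for narrow dips
that push each iterate away from the minimizer.

Let $\mu=\rho\sqrt N$, $x^*=-b/\sqrt N$, $x_0=a/\sqrt N$ and $M=n\tau_1$. For
$1\le j\le M$, put $x_j=x_{j-1}+\mu\gamma_{\lceil j/\tau_1\rceil}$, and let
$X=\{x_0,\dots,x_M\}$. Choose $\delta>0$ with $(8M+11)\delta<x_0-x^*$ and
$\mu(8M+10)\delta\le\epsilon$. Define
\begin{equation}
\varphi(x)=\max\Big\{-1,\ \min\Big\{1,\ \frac{x-x^*}{\delta},\
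\frac{\operatorname{dist}(x,X)}{\delta}-1\Big\}\Big\},\qquad
f(x)=\mu\int_{x^*}^x\varphi(u)\,du,
\end{equation}
and let $F_i=f$ for all $i$. The derivative $f'=\mu\varphi$ is Lipschitz and
$|f'|\le\mu$. By Cauchy--Schwarz, $F$ is Lipschitz with constant
$\mu/\sqrt N=\rho$.

On $[x^*,\infty)$ we have $\varphi\ge-1$, and $\varphi=1$ outside a set of length
at most $\delta+4\delta(M+1)$. Therefore
\begin{equation}\label{flow}
f(x)\ge\mu\big(x-x^*-(8M+10)\delta\big)\qquad\text{for }x\ge x^*.
\end{equation}
This shows that $f>0$ on $[x_0-\delta,\infty)$. Also, $\varphi<0$ on
$(-\infty,x^*)$ and $\varphi>0$ on $(x^*,x_0-\delta)$. So $x^*$ is the unique
minimizer, $f(x^*)=0$, and $\nm{\w^*}=b$.

Start every device at $x_0$, so that $\nm{\w_1}=a$. Since $f'=-\mu$ on $X$, the
$j$-th local step moves every device from $x_{j-1}$ to $x_j$. A communication
step without packet loss leaves equal parameters unchanged. Thus every device
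ends at $x_M=x_0+\mu\Lambda$, and \eqref{flow} gives
\begin{equation}
F(\w_T)-F(\w^*)=f(x_M)\ge\mu(x_0-x^*)+\mu^2\Lambda-\epsilon
=\rho(a+b)+N\rho^2\Lambda-\epsilon,
\end{equation}
which is \eqref{lower}.\hfill$\qedsymbol$

\end{document}
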